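# A SHARP NORMAL BOUND FOR THE LINEAR PART AFTER SEMIPARAMETRIC MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partly linear model, the nonparametric part is usually selected from the same data that estimate the linear part. We study the estimator of a fixed number of linear coefficients obtained by globally minimizing a least squares criterion with an arbitrary penalty on the nonparametric part. The penalty may be nonconvex, and the selected fit may be inconsistent and unstable. We assume i.i.d. errors with a smooth density, moment and identifiability conditions, and regressors that are essentially an unpenalized trend plus independent i.i.d. noise. For nonnormal regressors, no single residual may dominate. We prove that the estimator is root-$n$ consistent and that its limit laws are at least as peaked, in likelihood ratio order, as any centered normal law whose variance bounds the generalized cross-validation score. This gives asymptotically conservative normal confidence intervals with a computable standard error. When the score converges, the normal bound is attained if and only if the selected fit is stable under small added noise.

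**Key words.** Model selection, partly linear model, degrees of freedom, generalized cross-validation, peakedness.

## 1 Introduction

Partly linear models are used when a few regression coefficients are of interest and the effect of the other variables has no credible parametric form (cf. [1]). Suppose that

$$Y_i=X_i^T\beta_0+g_0(T_i)+\varepsilon_i,\qquad X_i=h(T_i)+V_i,\qquad 1\le i\le n,\tag{1.1}$$

where $\beta_0\in R^p$, the $T_i$ are known, and the $\varepsilon_i$ and $V_i$ are random. In applications one searches through many approximating models for $g_0$, and reports the estimate of $\beta_0$ from the winner.

Shi, Wang and Zheng [2] studied such a search over spline knots and linear variables, using

$$AIC^*=n\log\hat\sigma^2+|J|\log n+2N\tag{1.2}$$

and its corrected version $AICC^*$. Here $J$ is the set of linear variables and $N$ is the spline dimension. They proved consistent selection of $J$ under a stability hypothesis. Their Assumptions 5 and 6 require that the selected dimension and residual variance hardly move when superfluous variables are added. Model searches are often unstable, however (cf. [3]). This raises the question of what can be said about the linear part, including its distribution, without any stability.

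Most existing answers require the nonparametric part to be estimated well. This is so for profile likelihood theory [4], for penalized sieve selection [5], and for double selection under sparsity [6]. Cross-fitting [7] avoids the difficulty by changing the estimator.

When the fit uses degrees of freedom $df$ proportional to $n$, the error variance is replaced in the normal limit by the generalized cross-validation score

$$\frac{RSS/n}{(1-df/n)^2}.\tag{1.3}$$

Cattaneo, Jansson and Newey [8] treated one prespecified linear space. For Gaussian designs, normal limits of debiased estimators were obtained by Bellec and Zhang [9] for general convex penalties and by Celentano, Montanari and Wei [10] for the lasso. Convexity makes the fit a Lipschitz function of the response. Knot selection, best subsets and trees lack this property, and the degrees of freedom of a nonconvex fit can even exceed $n$ (see [11] and [12]). We know of no comparable distributional result for a general nonconvex search.

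In this paper we show that the normal limit with variance (1.3) can fail without convexity, but survives as an inequality in the favorable direction. No bound is placed on the number or complexity of the models, and none of them need be correct. We also identify the case of equality, which is a stability property of the kind assumed in [2].

The results are for fixed $p$ and for global minimizers, so greedy searches are not covered. They require the conditions in Section 2: smooth i.i.d. errors, independent i.i.d. $V_i$, a nearly unpenalized trend $h$, identifiability, and either normal $V_i$ or no dominant residual.

The main observation is geometric. Given the data on which a model wins, the matrices $V$ for which no competitor overtakes it form a symmetric convex set. We combine this with a density formula for minimizers, of the type introduced by Skovgaard [13], and with Anderson's inequality [14]. Section 2 states the results, Section 3 proves them, and Section 4 contains the proofs of the lemmas.

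## 2 Main Results

Write (1.1) as $Y=X\beta_0+g+\varepsilon$ and $X=H+V$, where $g\in R^n$ and $H\in R^{n\times p}$ are nonrandom. Let $\Omega=\Omega_n:R^n\to[0,\infty]$ be any nonrandom lower semicontinuous function, and put

$$F(y)=\min_{u\in R^n}\{\|y-u\|^2+\Omega(u)\}.\tag{2.1}$$

Let $\hat u(y)$ be a measurable minimizer and let $r(y)=y-\hat u(y)$. The estimator $\hat\beta$ is any measurable minimizer of

$$\ell(b)=F(Y-Xb)$$

over a fixed compact set $B$ with $\beta_0$ in its interior. The selected set $\hat J$ minimizes $n\log\min\ell(b)+|J|\log n$, where the inner minimum is over $b\in B$ supported on $J$.

This includes (1.2) and $AICC^*$. Given finitely many linear spaces with projections $P_\lambda$ and penalties $\mathrm{pen}(\lambda)$, take

$$w_\lambda=\tfrac12e^{(\mathrm{pen}(\lambda)-\max\mathrm{pen})/n},\qquad \Omega(u)=\min_\lambda\frac{w_\lambda}{1-w_\lambda}\|u-P_\lambda u\|^2.$$

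Then $F(y)=\min_\lambda w_\lambda\|y-P_\lambda y\|^2$, and $r(y)$ is a positive multiple of the ordinary residual of the selected model.

**Assumption 1** The $\varepsilon_i$ are i.i.d. with mean zero and a fixed, positive, continuously differentiable density $f$. With $s=-f'/f$, we have $E\varepsilon_1^4+Es(\varepsilon_1)^4<\infty$. Also $F(g)=O(n)$.

**Assumption 2** The $V_i$ are i.i.d. and independent of $\varepsilon$. Their law is fixed, with mean zero, covariance $\Sigma>0$ and finite moments of all orders. The columns of $H$ are at Euclidean distance $o(1)$ from a subspace $\mathcal L$ such that $\Omega(u+v)=\Omega(u)$ for all $v\in\mathcal L$.

**Assumption 3** Let $\Psi_n(b)=n^{-1}E\{F(g+\varepsilon-Vb)-F(g+\varepsilon)\}$. There is $c_0>0$ such that $\liminf_n\Psi_n(b)\ge c_0b^T\Sigma b$ for each fixed $b\in B-\beta_0$.

**Assumption 4** Either $V_1$ is normal, or $\max_i|r_i(g+\varepsilon)|=o_P(\sqrt n)$.

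**Remark** Assumption 2 covers an independently randomized binary treatment when the intercept is unpenalized. It also covers a trend on $[0,1]$ that is Hölder of order $\gamma\in(1/2,1]$, provided all models contain the splines with $k_n$ equally spaced knots and $\sqrt n\,k_n^{-\gamma}\to0$. Assumption 3 says that the expected criterion identifies $\beta_0$. It concerns fixed $b$ only.

Applying scalar functions coordinatewise, define

$$Q_n=\frac{\|r(g+\varepsilon)\|^2}{n},\qquad C_n=\frac{s(\varepsilon)\cdot r(g+\varepsilon)}{n},\qquad \Gamma_n=\frac{Q_n}{C_n^2}.$$

We have $C_n=1-D_n/n+o_P(1)$, where $D_n=s(\varepsilon)\cdot(\hat u(g+\varepsilon)-g)$. The mean of $D_n$ is the generalized degrees of freedom of Ye [15], which includes the cost of the search. Thus $\Gamma_n$ is a realized version of (1.3). Neither $\Gamma_n$ nor the sign of $C_n$ changes when $r$ is multiplied by a positive number.

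**Theorem 1** *Suppose that Assumptions 1 and 2 hold.*

(i) *Under Assumption 3, $C_n\ge c_0-o_P(1)$, $\hat\beta-\beta_0=O_P(n^{-1/2})$, and $\hat J$ equals the support of $\beta_0$ with probability tending to one.*

(ii) *If instead $\liminf P\{C_n\le-\gamma\}>0$ for some $\gamma>0$, then $P\{|\hat\beta-\beta_0|\ge c\}\to1$ for some $c>0$. If also $\beta_0=0$, then $P\{\hat J=\emptyset\}\to0$.*

Our main result concerns the law of $Z_n=\sqrt n\,\Sigma^{1/2}(\hat\beta-\beta_0)$. Let $\varphi_v$ be the density of $N(0,vI_p)$.

**Theorem 2** *Suppose that Assumptions 1–4 hold and that $\Gamma_n\le\tau^2+o_P(1)$ for a constant $\tau>0$. Then every subsequential limit law of $Z_n$ has a density*

$$m(|t|)\,\varphi_{\tau^2}(t),\qquad m\ \text{nonincreasing}.\tag{2.2}$$

*Consequently, for every convex Borel set $A$ containing the origin,*

$$\liminf_{n\to\infty}P\{Z_n\in A\}\ge P\{N(0,\tau^2I_p)\in A\}.$$

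A suitable $\tau$ can be computed from two further minimizations. Let $\delta_n\to0$ with $n^{1/8}\delta_n\to\infty$, and fix $a$ with $a^T\Sigma a=1$. Let $F^+$ be (2.1) with $(1+\delta_n)\Omega$ in place of $\Omega$. With $\hat y=Y-X\hat\beta$, put

$$\hat C=\frac{\ell(\hat\beta+\delta_na)-\ell(\hat\beta)}{n\delta_n^2},\qquad \hat Q=\frac{(1+\delta_n)F(\hat y)-F^+(\hat y)}{n\delta_n},\qquad \hat\tau^2=\frac{\hat Q}{\hat C^2}.$$

Numerical curvatures like $\hat C$ are used for regular profile likelihoods in [4].

**Corollary** *Under Assumptions 1–4, for every convex Borel set $A$ containing the origin,*

$$\liminf_{n\to\infty}P\{Z_n/\hat\tau\in A\}\ge P\{N(0,I_p)\in A\}.$$

*Suppose further that $s(\varepsilon)\cdot r(y)/n$ and $\|r(y)\|^2/n$ vary by $o_P(1)$ over every sequence of balls of radius $o(\sqrt n)$ about $g+\varepsilon$. Then $\hat\tau^2=\Gamma_n+o_P(1)$.*

In particular, $\hat\beta_j\pm1.96\,\hat\tau\{(\Sigma^{-1})_{jj}/n\}^{1/2}$ has asymptotic coverage at least 95%. We next determine when the bound is exact.

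**Definition** The fit is *stable* if, for every fixed $x>0$ and an independent $N\sim N(0,I_n)$,

$$\|\hat u(g+\varepsilon+xN/\sqrt n)-\hat u(g+\varepsilon)\|=o_P(\sqrt n).$$

**Theorem 3** *Suppose that Assumptions 1–4 hold and that $\Gamma_n\to\tau^2$ in probability. Then $Z_n$ converges in law to $N(0,\tau^2I_p)$ if and only if the fit is stable.*

For convex $\Omega$ the map $\hat u$ is 1-Lipschitz, so the fit is stable. The following examples concern nonconvex searches. In all three, $\varepsilon_1\sim N(0,\sigma^2)$, $V_1$ is normal and Assumption 2 holds.

**Example 1** Use $AIC^*$ or $AICC^*$ with any finite collection of spaces containing $\mathcal L$ and with penalties $O(n)$. Suppose that $g$ is within $o(\sqrt n)$ of $\mathcal L$, and that the residual variance of the model selected at $\beta_0$ tends to $v>0$. Homogeneity of $F$ gives

$$\Psi_n(b)=b^T\Sigma b\,EF(\varepsilon)/(n\sigma^2)+o(1),$$

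so Assumption 3 holds. Since $s(\varepsilon)=\varepsilon/\sigma^2$ and residuals are orthogonal projections, $\Gamma_n\to\sigma^4/v$. Thus it suffices to multiply the naive standard error $\{v(\Sigma^{-1})_{jj}/n\}^{1/2}$ by $\sigma^2/v$, however the knot sets are chosen.

**Example 2** The inequality can be strict. Let $p=1$, $\Sigma=1$, $g=0$ and $H=0$. Select the best single regressor from $\lfloor e^{cn}\rfloor$ independent $N(0,I_n)$ vectors $x_\lambda$. A squared correlation exceeds $z\in(0,1)$ with probability $(1-z)^{n/2+o(n)}$, so the largest tends to $d=1-e^{-2c}$. Example 1, applied conditionally on the $x_\lambda$ along a subsequence, gives $\tau^2=\sigma^2/(1-d)$.

In the joint fit, the selected index $\hat\lambda$ and its coefficient $\hat\theta$ depend only on the projections of $\varepsilon$ and the $x_\lambda$ orthogonal to $V$, and $\hat\theta^2\to d\sigma^2$. Hence

$$Z_n=\sqrt n\,V^T(\varepsilon-\hat\theta x_{\hat\lambda})/\|V\|^2$$

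has the unconditional limit $N(0,\sigma^2(1+d))$. Since $1+d<1/(1-d)$, the limit $N(0,\tau^2)$ fails for some nonrandom sequences of regressors.

**Example 3** Let $\sigma=1$, $\Omega(u)=2\#\{i:u_i\ne0\}$ and $g_i=\sqrt2$ for all $i$. This is Mallows' $C_p$ over all subsets of an orthonormal basis (cf. [12]). Then

$$C_n\to E\big[\varepsilon_1(\sqrt2+\varepsilon_1)1\{-2\sqrt2\le\varepsilon_1\le0\}\big]<\tfrac12-\pi^{-1/2}<0.$$

By Theorem 1(ii), $\hat\beta$ is inconsistent even when $X$ is purely randomized.

## 3 Proof of Theorems

After a linear change of the coefficients and a translation of $\Omega$, we may take $\Sigma=I$ and $g=0$. We write "whp" for "with probability tending to one". The letter $K$ denotes constants, and $\omega$ denotes nondecreasing functions, independent of $n$, with $\omega(0+)=0$.

Directly from (2.1),

$$F(z)\le F(y)+2r(y)\cdot(z-y)+\|z-y\|^2,\tag{3.1}$$

$$|F(z)^{1/2}-F(y)^{1/2}|\le\|z-y\|,\qquad \|r(y)\|\le F(y)^{1/2}\le K\sqrt n+\|y\|.\tag{3.2}$$

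Thus $F-\|\cdot\|^2$ is concave, and $\nabla F=2r$ almost everywhere. By Assumption 2 and (3.2), uniformly over bounded $b$,

$$\ell(\beta_0+b)=F(\varepsilon-Vb)+|b|\,o_P(\sqrt n).\tag{3.3}$$

Put

$$y_t=\varepsilon-Vt/\sqrt n,\qquad \xi_n(t)=F(y_t)-F(\varepsilon),\qquad t\in R^p.$$

The event $\mathcal E_n=\{\|\varepsilon\|+\|s(\varepsilon)\|\le K\sqrt n,\ V^TV\le2nI\}$ holds whp. We write $U_n\approx U_n'$ when the total variation distance between their laws tends to zero.

We need five lemmas. The first is from [14]. The others hold under Assumptions 1 and 2 and are proved in the Appendices.

**Lemma 1** *If $W$ is a centered normal vector and $\mathcal K$ is a symmetric convex set, then $P\{W+\lambda w\in\mathcal K\}$ is nonincreasing in $\lambda\ge0$ for each $w$.*

**Lemma 2** *Fix $t\in R^p$.*

(i) *$y_t\approx\varepsilon$, and $\|s(y_t)-s(\varepsilon)\|=o_P(\sqrt n)$.*

(ii) *If $V$ is normal, then $(y_t,V)\approx(\varepsilon,V-s(\varepsilon)t^T/\sqrt n)$, and these laws are contiguous to that of $(\varepsilon,V)$.*

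(iii) *If $k$ is smooth with compact support, then $\varepsilon+n^{-3/4}k(\varepsilon)\approx\varepsilon$.*

**Lemma 3** *Fix a unit vector $a$, and let $\delta\in(0,1]$, possibly depending on $n$.*

(i) *If $U$ has i.i.d. coordinates with bounded fourth moments, then $F(U)=EF(U)+O_P(n^{3/4})$.*

(ii) *On $\mathcal E_n$,*

$$\Big|F(\varepsilon-\delta Va)-F(\varepsilon)-2\int_0^\delta x\,s(\varepsilon)\cdot r(\varepsilon-xVa)\,dx\Big|\le n\delta^2\omega(\delta)+N_\delta,$$

*where $N_\delta\ge0$ and $EN_\delta\le K\sqrt n\,\delta(1+\sqrt n\,\delta)^{1/2}$.*

(iii) *We have*

$$\inf_{\|y-\varepsilon\|\le\delta^3\sqrt n}\frac{s(\varepsilon)\cdot r(y)}n\ge\frac{\Psi_n(\delta a)}{\delta^2}-\omega(\delta)-O_P(n^{-1/4}\delta^{-2}).$$

By part (ii), $\xi_n(t)=O_P(1)$ for each $t$. Since $\xi_n-2|\cdot|^2$ is concave on $\mathcal E_n$, the processes $\xi_n$ are tight for locally uniform convergence, and their gradients are locally bounded in probability.

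**Lemma 4** *Under Assumption 4, replacing $V$ by a standard normal matrix changes the characteristic function of $(\xi_n(t_1),\dots,\xi_n(t_l))$ by $o(1)$ at each point.*

**Lemma 5** *Let $V$ be normal.*

(i) *For each fixed $t$, $s(\varepsilon)\cdot r(y_t)/n=C_n+o_P(1)$.*

(ii) *Let $(\xi,C)$ be a subsequential limit of $(\xi_n,C_n)$. For each $x\in R^p$, the processes $\xi(x+t)-\xi(x)$ and $\xi(t)+2Cx\cdot t$, indexed by $t$, have the same law.*

(iii) *If almost surely $C>0$ and $\xi(t)/|t|\to\infty$ as $|t|\to\infty$, then $\xi$ has almost surely a unique minimizer.*

**Proof of Theorem 1** There are four steps, of which the first three prove (i).

*Step 1* Apply Lemma 3(iii) and Assumption 3 with a small fixed $\delta$. For each $c<c_0$ we obtain $\eta>0$ such that whp

$$s(\varepsilon)\cdot r(y)\ge cn\quad\text{for all }y\text{ with }\|y-\varepsilon\|\le\eta\sqrt n.\tag{3.4}$$

In particular, $C_n\ge c_0-o_P(1)$. By the Cauchy–Schwarz inequality and (3.2), $1/K\le Q_n\le F(\varepsilon)/n\le K$ whp.

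*Step 2* We show that, for some $\delta_1>0$,

$$\lim_{M\to\infty}\liminf_{n\to\infty}P\{\xi_n(t)\ge c_0|t|^2/128\ \text{ whenever }M\le|t|\le\delta_1\sqrt n\}=1.\tag{3.5}$$

Cover $\{1\le|t|\le2\}$ by finitely many cubes that meet it and have diameter $\kappa\le\min(1/2,\sqrt{c_0}/8)$. Each vertex $v$ has $|v|\ge1/2$. Use (3.4) with $c=3c_0/4$, together with Lemma 3(ii). If $\delta_1$ is small, then whp, simultaneously for all vertices and all $j$ with $1\le2^j\le\delta_1\sqrt n$,

$$\xi_n(2^jv)\ge c_04^j/8-N_{j,v},\qquad EN_{j,v}\le K2^{3j/2}.$$

By Markov's inequality, outside an event of probability $K2^{-j_0/2}$, every $N_{j,v}$ with $j\ge j_0$ is at most $c_04^j/16$. Concavity of $\xi_n-2|\cdot|^2$ then gives

$$\xi_n\ge c_04^j/16-2\kappa^24^j\ge c_04^j/32$$

throughout each cube dilated by $2^j$. This proves (3.5).

This step uses Assumption 3 only through (3.4), which does not involve $V$. Hence (3.5) remains true when $V$ is replaced by a standard normal matrix.

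*Step 3* Fix $\delta>0$. Apply Lemma 3(i) and Assumption 3 on a finite net, and interpolate by (3.2). Whp,

$$F(\varepsilon-Vb)-F(\varepsilon)\ge c_0n\delta^2/2\quad\text{for all }b\in B-\beta_0\text{ with }|b|\ge\delta.$$

With (3.3) and (3.5), this gives $Z_n=O_P(1)$ and $\ell(\hat\beta)=\ell(\beta_0)+O_P(1)$.

So the minimum of $\ell$ over any $J$ containing the true support is $\ell(\beta_0)+O_P(1)$. Over any other $J$, it whp exceeds $\ell(\beta_0)$ by a positive multiple of $n$. Since $\ell(\beta_0)$ is of exact order $n$, the penalty $|J|\log n$ selects the true support whp.

*Step 4* Under the hypothesis of (ii), Lemma 3(iii) forces the nonrandom numbers $\Psi_n(\delta a)$ to be eventually below $-\gamma\delta^2/2$ for a small fixed $\delta$. Hence whp

$$\ell(\beta_0+\delta a)\le\ell(\beta_0)-\gamma\delta^2n/4.$$

On the other hand, whp $\ell(\beta_0)\le Kn$ and $|\ell(\beta_0+b)-\ell(\beta_0)|\le Kn|b|$ on $B-\beta_0$. Both assertions of (ii) follow. ∎

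**Proof of Theorem 2** We again use four steps.

*Step 1: Reductions.* Pass to a subsequence along which $\xi_n$ converges in law to some $\xi$. By Lemma 4, the limit is the same for normal $V$. By (3.4), (3.5) and Lemma 5(iii), $\xi$ has a unique minimizer $Z$. Since $Z_n$ is tight, (3.3) and the argmin theorem show that $Z_n$ converges in law to $Z$. It remains to find the law of $Z$, and for this we may take $V$ normal.

Let $R=\log n$. We may also suppose that $\Omega$ is finite at only finitely many points. Indeed, fix $n$ and restrict (2.1) to the first $j$ points of a sequence whose graph is dense in the finite part of the graph of $\Omega$. As $j\to\infty$, the minima decrease to $F$ locally uniformly. By concavity, the residuals converge wherever $F$ is differentiable. Taking $j=j_n$ large changes $F(y_t)$ by $o_P(1)$, uniformly for $|t|\le3R$, and changes $r(\varepsilon)$ by $o_P(1)$. By Lemma 2(i), it also changes $r(y_t)$ by $o_P(1)$ for each fixed $t$.

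*Step 2: A density formula.* Put $\tilde\xi_n(t)=\xi_n(t)+t^T(I-V^TV/n)t$. The added term is $o_P(1)$ uniformly for $|t|\le3R$, and

$$\tilde\xi_n(t)+F(\varepsilon)=|t|^2+\min_u\big\{\|\varepsilon-u\|^2+\Omega(u)-2t^TV^T(\varepsilon-u)/\sqrt n\big\}.$$

The minimum is attained at $\hat u(y_t)$.

Fix $\eta\in(0,1]$ and let $\zeta\sim N(0,\eta^2I_p)$ be independent of the data. Call $t$ *good* if $|t|<R$ and $t$ minimizes $z\mapsto\tilde\xi_n(z)+2\zeta\cdot z$ over $|z-t|\le2R$.

A good point also minimizes this function over $|z|\le R$. That minimum is concave in $\zeta$, and the minimizer is unique wherever the minimum is differentiable. So almost surely there is at most one good point $\hat t$. By (3.5), it exists whp and is tight, uniformly in $\eta$. It converges in law to the minimizer of $\xi(z)+2\zeta\cdot z$, which in turn tends to $Z$ as $\eta\to0$.

Define $\mathrm{gap}(u;y)=\|y-u\|^2+\Omega(u)-F(y)$. Let $\mathcal K(y)$ be the set of $W\in R^{n\times p}$ such that

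$$\mathrm{gap}(u;y)+|z|^2+2z^TW^T(u-\hat u(y))/\sqrt n\ge0\quad\text{for all }u\text{ and all }|z|\le2R.$$

This set is convex. It is invariant under $W\mapsto WO$ for orthogonal $O$, and in particular it is symmetric.

A good point must be stationary for the quadratic that attains the minimum there. Comparing that quadratic with the others, we find that a point with $|t|<R$ is good exactly when

$$\zeta=\theta(t):=V^T(\varepsilon-\hat u(y_t))/\sqrt n-t\qquad\text{and}\qquad V\in\mathcal K(y_t).$$

The map $\theta$ preserves Lebesgue measure on each of the finitely many sets where $\hat u(y_t)$ is constant. Hence, given $(\varepsilon,V)$, the point $\hat t$ has the subprobability density

$$\varphi_{\eta^2}(\theta(t))\,1\{V\in\mathcal K(y_t)\},\qquad |t|<R.\tag{3.6}$$

*Step 3: Factorization.* Let $p_n(t)$ be the expectation of (3.6). We have

$$\theta(t)=V^Tr(y_t)/\sqrt n+(V^TV/n-I)t,$$

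and $\varphi_{\eta^2}$ is bounded and Lipschitz. Put $\rho=r(\varepsilon)/\sqrt n$ and $\alpha=s(\varepsilon)/\sqrt n$. For fixed $t$, Lemma 2(ii) gives

$$p_n(t)=E\big[\varphi_{\eta^2}(W^T\rho)\,1\{W\in\mathcal K(\varepsilon)\}\big]+o(1),\qquad W=V-\alpha t^T.$$

Condition on $\varepsilon$ and complete the square in $W$. Since $\|\rho\|^2=Q_n$ and $\alpha\cdot\rho=C_n$,

$$p_n(t)=E\big[\varphi_{Q_n+\eta^2}(C_nt)\,\pi_\varepsilon(t)\big]+o(1),\qquad \pi_\varepsilon(t)=P\{W^*-\alpha^*t^T\in\mathcal K(\varepsilon)\mid\varepsilon\}.\tag{3.7}$$

Here $\alpha^*=\alpha-C_n\rho/(Q_n+\eta^2)$. Given $\varepsilon$, the matrix $W^*$ has independent centered normal columns with covariance $I-\rho\rho^T/(Q_n+\eta^2)$.

By orthogonal invariance, $\pi_\varepsilon(t)$ depends on $t$ only through $|t|$. By Lemma 1, it is nonincreasing in $|t|$.

*Step 4: Passage to the limit.* At a cost of $o(1)$, restrict the expectation in (3.7) to

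$$G_n=\{C_n\ge c_0/2,\ \ \Gamma_n\le\tau^2+\eta,\ \ 1/K\le Q_n\le K\}.$$

On this event, $(Q_n+\eta^2)/C_n^2\le\tau_\eta^2:=\tau^2+\eta+4\eta^2/c_0^2$. Therefore

$$p_n(t)=m_n(|t|)\,\varphi_{\tau_\eta^2}(t)+o(1),$$

where $m_n$ is nonincreasing and bounded uniformly in $n$ and $\eta$. Apply Helly's selection theorem and dominated convergence on compact sets, first as $n\to\infty$ and then as $\eta\to0$. This proves (2.2).

By (2.2), $Z$ is spherically symmetric and $|Z|$ is stochastically no larger than $|N(0,\tau^2I_p)|$. The set $A$ meets each ray from the origin in an initial segment, and its boundary has measure zero. The last assertion follows. ∎

**Proof of the Corollary** Modulo $\mathcal L$, the vector $\hat y$ is within $O_P(1)$ of $\varepsilon$. By (3.2), replacing $\hat y$ by $\varepsilon$ and $X$ by $V$ changes $\hat C$ and $\hat Q$ by $o_P(1)$. Lemma 3(i), applied to $F$ and $F^+$, gives

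$$\hat C=c_n+o_P(1),\qquad \hat Q=q_n+o_P(1),$$

where $c_n=\Psi_n(\delta_na)/\delta_n^2$ and $q_n$ are nonrandom.

Lemma 3(ii) and (3.4) give $c_n\ge c_0-o(1)$, and Lemma 3(iii) gives $c_n\le C_n+o_P(1)$. From

$$F\le F^+\le(1+\delta_n)F-\delta_n\|r\|^2$$

we get $Q_n\le q_n+o_P(1)$ and $q_n\le K$. Every subsequence thus has a further subsequence on which $\hat\tau^2$ tends to a constant $\tau^2>0$ with $\Gamma_n\le\tau^2+o_P(1)$. Theorem 2 gives the first claim.

Under the additional condition, Lemma 3(ii) yields $\hat C=C_n+o_P(1)$. Moreover,

$$F^+(\varepsilon)/(1+\delta_n)=\min_z\{F(z)+\|z-\varepsilon\|^2/\delta_n\},$$

and a minimizer $z$ satisfies $\|z-\varepsilon\|^2\le\delta_nF(\varepsilon)$. Expanding about $z$ by (3.1) gives

$$F(\varepsilon)-F^+(\varepsilon)/(1+\delta_n)\le\delta_n\|r(z)\|^2/(1-\delta_n).$$

So $\hat Q\le Q_n+o_P(1)$, which proves the second claim. ∎

**Proof of Theorem 3** As in the proof of Theorem 2, we work along subsequences and take $V$ normal.

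*Step 1: Stability is sufficient.* Put $S_n=V^Tr(\varepsilon)/\sqrt n$. The variable $\xi_n(t)-\xi_n(-t)+4t\cdot S_n$ is odd in $V$, so it has mean zero given $\varepsilon$. Its gradient in $V$ is

$$-2\{r(y_t)+r(y_{-t})-2r(\varepsilon)\}t^T/\sqrt n,$$

which tends to zero in $L^2$ by stability and (3.2). By the Gaussian Poincaré inequality [16], every joint limit $(\xi,C,S)$ satisfies

$$\xi(t)-\xi(-t)=-4t\cdot S\quad\text{for all }t.$$

Fix $t$. All third differences of $\lambda\mapsto\xi(\lambda t)$ centered at zero therefore vanish. Adding an affine function preserves this property, so by Lemma 5(ii) and continuity they vanish at every center. Hence $\xi(\lambda t)=L\lambda^2-2\lambda t\cdot S$ for some random $L$.

Lemma 5(ii) with $x=\mu t$ shows that the pairs

$$(L,\ \xi(t)+2\mu L)\qquad\text{and}\qquad(L,\ \xi(t)+2\mu C|t|^2)$$

have the same law. Divide the second coordinates by $\mu$ and let $\mu\to\infty$. This gives $L=C|t|^2$ almost surely, and thus $Z=S/C$. Given $\varepsilon$, the law of $S_n/C_n$ is $N(0,\Gamma_nI_p)$, so $Z\sim N(0,\tau^2I_p)$.

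*Step 2: Stability is necessary.* Suppose that the fit is not stable. Use the notation and the finite approximation from the proof of Theorem 2. Along a subsequence, there are $x\in R^p$ and $\delta>0$ such that

$$P\{\|\hat u(y_x)-\hat u(y_0)\|\ge2\delta\sqrt n\}\ge2\delta.$$

Put $\kappa=c_0\delta^2/\{16(K+1)\}$, with $K$ as in $G_n$. Let $\mathcal B$ be the set of $y$ for which some $u$, with $d=(u-\hat u(y))/\sqrt n$, satisfies

$$\mathrm{gap}(u;y)\le M,\quad \|d\|\le M,\quad \frac{r(y)\cdot d}{\sqrt n}\ge\frac{\delta^2}4,\quad \frac{|s(y)\cdot d|}{\sqrt n}\le\kappa.$$

We claim that $\liminf P\{y_{\hat t}\in\mathcal B\}\ge\delta$ for a large $M$ not depending on $\eta$.

For each fixed $t$, Lemmas 2(i) and 5(i) and the convergence of $\Gamma_n$ give

$$\frac{\|s(y_t)-s(\varepsilon)\|}{\sqrt n}=o_P(1),\quad \frac{s(\varepsilon)\cdot r(y_t)}n=C_n+o_P(1),\quad \frac{\|r(y_t)\|^2}n=\tau^2C_n^2+o_P(1).$$

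These relations also hold at $t=\hat t$, because $\hat t$ is tight and its conditional density (3.6) is bounded. Take $y=y_{\hat t}$ and $u=\hat u(y_z)$ with $z\in\{0,x\}$. Then $\sqrt n\,d=r(y)-r(y_z)+O_P(1)$, and so

$$s(y)\cdot d/\sqrt n=o_P(1),\qquad r(y)\cdot d/\sqrt n=\|d\|^2/2+o_P(1).$$

With probability at least $2\delta-o(1)$, one of the two choices of $z$ has $\|d\|\ge\delta$. Finally, $\|d\|$ and

$$\mathrm{gap}(u;y)=\xi_n(z)-\xi_n(\hat t)+\nabla\xi_n(z)\cdot(\hat t-z)+\|V(\hat t-z)\|^2/n$$

are tight uniformly in $\eta$. This proves the claim.

Now multiply (3.6) by $1\{y_t\in\mathcal B\}$, which becomes $1\{\varepsilon\in\mathcal B\}$ in (3.7). On $G_n\cap\{\varepsilon\in\mathcal B\}$ we have $\alpha^*\cdot d\le-\kappa$. Taking $|z|=1$ in the definition of $\mathcal K(\varepsilon)$ shows that its members satisfy $|W^Td|\le(M+1)/2$. Since $(W^*)^Td$ has covariance at most $M^2I$, it follows that $\pi_\varepsilon(t)\to0$ as $|t|\to\infty$, uniformly on this event and in $n$ and $\eta$.

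Repeat Step 4 of the proof of Theorem 2 on $\mathcal B$ and on its complement. We obtain $m=m_1+m_2$, with both terms nonincreasing, and

$$\int m_1(|t|)\varphi_{\tau^2}(t)\,dt\ge\delta,\qquad m_1(\infty)=0.$$

So $m$ is not constant, and the limit is not $N(0,\tau^2I_p)$. ∎

## 4 Appendices

### Appendix A

**Proof of Lemma 2** We use two standard facts (see [17]). Two $n$-fold product laws merge in total variation if the Hellinger distance between their factors is $o(n^{-1/2})$. Also, $n^{-1/2}$-perturbations in a model that is differentiable in quadratic mean give contiguous product laws.

Let $\psi=f^{1/2}$, so that $\psi'\in L^2$. Put $W=-V_1\cdot t$ and $f_x(y)=Ef(y-xW)$. As $x\to0$,

$$\psi(y-xW)=\psi(y)-xW\psi'(y)+o(x)\quad\text{in }L^2(dy\otimes dP).$$

Taking the $L^2$ norm over $W$ and using $EW=0$ gives

$$f_x^{1/2}=(\psi^2+x^2\psi'^2EW^2)^{1/2}+o(x)=\psi+o(x)\quad\text{in }L^2(dy),$$

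the last step by dominated convergence. Thus $y_t\approx\varepsilon$. The rest of (i) follows by approximating $s$ in $L^2(f)$ by Lipschitz functions.

In (ii), the two densities of one observation are $f(y+xv\cdot t)\varphi_1(v)$ and $f(y)\varphi_1(v+xs(y)t)$, with $x=n^{-1/2}$. Both families are differentiable in quadratic mean at $x=0$, with the same score $-s(y)v\cdot t$. The two facts give (ii).

For (iii), $y\mapsto y+xk(y)$ is a diffeomorphism for small $x$. The Hellinger distance is the $L^2$ norm of $\psi(y+xk(y))(1+xk'(y))^{1/2}-\psi(y)$, which is $O(x)$. Take $x=n^{-3/4}$. ∎

### Appendix B

**Proof of Lemma 3** For (i), let $\Delta_i$ be the change in $U_i$ when it is resampled. The one-sided Efron–Stein inequality [16] and (3.1) give

$$\mathrm{Var}\,F(U)\le\sum_iE(2|r_i(U)\Delta_i|+\Delta_i^2)^2\le8E\big[\|r(U)\|^2\max_i\Delta_i^2\big]+Kn\le Kn^{3/2}.$$

For the other parts, put $W_i=-V_i\cdot a$ and $W=W_1$, and let $f_x$ be the density of $\varepsilon_1+xW$. Define

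$$\mu_x(y)=E(W\mid\varepsilon_1+xW=y),\qquad \nu_x(y)=E(W^2\mid\varepsilon_1+xW=y)-1.$$

We first show that

$$\int(\mu_x^4+\nu_x^4)f_x\le Kx^4.\tag{4.1}$$

Let $\tilde W$ be an independent copy of $W$, and put $\psi_1=f^{1/4}(y-xW)$ and $\psi_2=f^{1/4}(y-x\tilde W)$. Then $f_x\mu_x=\frac12E[(W-\tilde W)(\psi_1^4-\psi_2^4)]$. Hölder's inequality gives

$$f_x\mu_x^4\le KE\big[(W-\tilde W)^4(\psi_1-\psi_2)^4\big].$$

Integrate in $y$ and use $(f^{1/4})'\in L^4$. The same argument with $W^2-\tilde W^2$ as the first factor treats $\nu_x$. This proves (4.1).

Since $f$ is bounded, positive and $C^1$, we have $\mu_x/x\to s$ locally uniformly as $x\to0$. By (4.1), whenever $e_x\sim f_x$ and $e_x\to e_0\sim f$ in probability,

$$\mu_x(e_x)/x\to s(e_0)\quad\text{in }L^2.\tag{4.2}$$

For (ii), let $y=\varepsilon-xVa$. For almost every $x$, the derivative of $F(y)$ in $x$ is $2\sum_iW_ir_i(y)$. Write

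$$W_i=xs(\varepsilon_i)+xU_i+M_i,\qquad U_i=\mu_x(y_i)/x-s(\varepsilon_i),\qquad M_i=W_i-\mu_x(y_i).$$

Given $y$, the $M_i$ are independent and centered, with variances at most $1+\|\nu_x(y)\|$. By (3.2) and (4.1),

$$E|M\cdot r(y)|\le K\sqrt n(1+\sqrt n\,x)^{1/2}.$$

By (4.2),

$$\|U\|\le\sqrt n\,\omega(x)+\big|\|U\|^2-E\|U\|^2\big|^{1/2},$$

and by (4.1) the last term has $L^2$ norm at most $Kn^{1/4}$. So on $\mathcal E_n$, the quantity $x|U\cdot r(y)|$ is at most $nx\,\omega(x)$ plus a variable with mean at most $Kxn^{3/4}\le K\sqrt n(\sqrt n\,x)^{1/2}$. Integration over $[0,\delta]$ proves (ii).

For (iii), let $q_x$ be the quantile function of $f_x$. The implicit function theorem gives $\partial_xq_x=\mu_x(q_x)$. With $\lambda=\delta^2/2$, (4.2) yields

$$\|q_\delta-q_0-\lambda s(q_0)\|_{L^2(0,1)}\le\delta^2\omega(\delta).$$

Coupling the coordinates by their quantiles and using (3.2), we obtain

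$$|EF(\varepsilon-\delta Va)-EF(\varepsilon+\lambda s(\varepsilon))|\le n\delta^2\omega(\delta).$$

If $\|y-\varepsilon\|\le\delta^3\sqrt n$, then (3.1) and (3.2) give, on $\mathcal E_n$,

$$\delta^2s(\varepsilon)\cdot r(y)\ge F(y+\lambda s(\varepsilon))-F(y)-\lambda^2\|s(\varepsilon)\|^2\ge F(\varepsilon+\lambda s(\varepsilon))-F(\varepsilon)-Kn\delta^3.$$

Applying (i) to the last two values of $F$ proves (iii). ∎

### Appendix C

**Proof of Lemma 4** We use Lindeberg's replacement method (cf. [18]), with the error density supplying the smoothness that $F$ lacks. Only nonnormal $V$ needs treatment.

Choose $\eta_n\to0$ such that $L=\eta_n\sqrt n\ge1$ and $\|\hat u(\varepsilon)\|_\infty\le L$ whp. Set $\Omega=\infty$ outside this cube, and put $t_0=0$. By Lemma 2(i), for either law of $V$, this whp leaves $F(y_{t_0}),\dots,F(y_{t_l})$ unchanged. In particular, (3.2) persists.

Now $F(y)=\|y\|^2-2\phi(y)$, where $\phi$ is convex and $\nabla\phi=\hat u$ has coordinates bounded by $L$. Thus

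$$\xi_n(t_j)=|t_j|^2-2A_j+o_P(1),\qquad A_j=\varepsilon^TVt_j/\sqrt n+\phi(y_{t_j})-\phi(\varepsilon).$$

It suffices to compare $E\Phi(A_1,\dots,A_l)$ for bounded $\Phi$ with three bounded derivatives.

Draw each row independently from the law of $V_1$ with probability $\theta$, and from $N(0,I_p)$ otherwise. The derivative of $E\Phi$ in $\theta$ is the sum over $i$ of the effects of exchanging the two laws in row $i$.

Fix $i$, and condition on everything except $e=\varepsilon_i$ and the $i$th row $v$. Let $\phi_j$ be $\phi$ as a function of its $i$th argument, the others being those of $y_{t_j}$. Write $\|\cdot\|_2$ for the $L^2(f)$ norm in $e$, and put

$$x_j=-v\cdot t_j/\sqrt n,\qquad d_j(x)=\phi_j'(e+x)-\phi_j'(e),\qquad b_i=1+\sum_{j=0}^l\|\phi_j'\|_2.$$

For fixed $x$, the function $d_j(x)$ has one sign and is bounded by $2L$. The Hellinger distance between $f$ and its translate by $x$ is at most $K|x|$. Hence

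$$\|d_j(x)\|_2^2\le2L\Big|\int\phi_j'(e)\{f(e-x)-f(e)\}\,de\Big|\le KL|x|\big(b_i+\|d_j(x)\|_2\big).$$

It follows that

$$\|d_j(x)\|_2\le K\eta_n^{1/2}(1+|v|)\,b_i\qquad\text{for }|x|\le|x_j|.\tag{4.3}$$

Let $A^0(e)$ be the value of $A$ at $v=0$. Then

$$A_j-A_j^0=x_j(\phi_j'(e)-e)+R_j,\qquad R_j=\int_0^{x_j}d_j(x)\,dx.$$

Expand $\Phi$ to second order about $A^0$ and integrate over $e$. Call a term negligible if it is bounded by $K\eta_n^{1/2}(1+|v|)^5b_i^2/n$. The third order remainder is negligible by (4.3) and $|\phi_j'|\le L$. By (4.3), so are the second order terms that contain some $R_j$.

For the first order term containing $R_j$, put $\chi(e)=f(e)\,\partial_j\Phi(A^0(e))$. Then $\|\chi'/f\|_2\le Kb_i$, and

$$\int\chi\,d_j(x)\,de=-\int_0^x\!\!\int\chi'(e)\,\phi_j'(e+z)\,de\,dz.$$

By (4.3), $\int\chi R_j\,de$ equals $-\frac12x_j^2\int\chi'\phi_j'\,de$ up to a negligible term.

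Thus the integral of $\Phi$ over $e$ is a polynomial of degree two in $v$, plus a negligible term. The two laws of $v$ have the same first two moments, so

$$\Big|\frac d{d\theta}E\Phi\Big|\le K\eta_n^{1/2}\,n^{-1}\sum_iEb_i^2.$$

Finally, $\phi_j'(e)=\hat u_i(y_{t_j})-d_j(x_j)$ almost surely. Square this, average over $e$ and $v$, and use (4.3) to absorb the last term. For large $n$ we get

$$Eb_i^2\le K+K\sum_jE\hat u_i(y_{t_j})^2.$$

By (3.2), the sum over $i$ is $O(n)$, uniformly in $\theta$. This proves the lemma. ∎

### Appendix D

**Proof of Lemma 5** Part (i) uses a perturbation that is invisible in total variation, an idea also used in [19]. Part (ii) is an analogue of stochastic stability in spin glasses [20].

Let $k$ be smooth with compact support. Put $\lambda=n^{-3/4}$, $\varepsilon^+=\varepsilon+\lambda k(\varepsilon)$ and $\Lambda_t(e)=k(e)\cdot r(e-Vt/\sqrt n)/n$. Applying (3.1) in both directions gives

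$$\Lambda_t(\varepsilon^+)-o_P(1)\le\frac{F(y_t+\lambda k(\varepsilon))-F(y_t)}{2n\lambda}\le \Lambda_t(\varepsilon)+o_P(1).\tag{4.4}$$

The variables $\Lambda_t(\varepsilon)$ and $\Lambda_t(\varepsilon^+)$ are tight. By Lemma 2(iii),

$$E\arctan \Lambda_t(\varepsilon)-E\arctan \Lambda_t(\varepsilon^+)\to0.$$

Together with (4.4), this forces their difference to be $o_P(1)$. So the quotient in (4.4) equals $\Lambda_t(\varepsilon)+o_P(1)$.

Its numerators at $t$ and at $0$ differ by $\xi_n^+(t)-\xi_n(t)$, where $\xi_n^+$ is computed from $\varepsilon^+$. This difference is $O_P(1)$ by Lemma 2(iii), while $n\lambda\to\infty$. Hence $\Lambda_t(\varepsilon)-\Lambda_0(\varepsilon)=o_P(1)$. Approximating $s$ by $k$ in $L^2(f)$ and using (3.2) proves (i).

For (ii), Lemma 2(ii) shows that, as processes in $t$,

$$\xi_n(x+t)-\xi_n(x)\approx F(y_t^*)-F(\varepsilon),\qquad y_t^*=y_t+(x\cdot t)s(\varepsilon)/n.$$

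The vector $y_t^*$ is $y_t$ computed from $V-s(\varepsilon)x^T/\sqrt n$. By (i) and contiguity, both $s(\varepsilon)\cdot r(y_t)/n$ and $s(\varepsilon)\cdot r(y_t^*)/n$ equal $C_n+o_P(1)$. Applying (3.1) in both directions gives

$$F(y_t^*)-F(y_t)=2C_n\,x\cdot t+o_P(1),$$

which proves (ii).

For (iii), the function $x\mapsto\min_t\{\xi(t)+2Cx\cdot t\}$ is finite and concave, and the minimizer is unique wherever this function is differentiable. By Fubini's theorem, there is a nonrandom $x$ for which the minimizer is almost surely unique. By (ii), the same holds for $\xi$. ∎
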